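# Self-organizing maps: stationary states, hidden variables and an obstruction to cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-organizing feature map algorithm is known not to be a gradient descent. We ask whether the maps it produces may nevertheless be optimal for some cost function. A cost function is here the average, over the input density, of an arbitrary loss depending on one pattern, on the weights, and on any finite number of hidden variables. The average must be continuous in these variables. In addition, either its local minima must be isolated, or the minimum in question must be strict in the weights and move continuously with the density. We prove that no such cost has a branch of nondegenerate stationary maps as local minima on any open set of positive densities. In input dimension two or higher this holds for every nonsingular symmetric neighborhood matrix which is not constant off the diagonal, and the exception is necessary. In dimension one it holds for chains of at least four neurons with a Gaussian neighborhood of any width, and for ordered maps of such chains with the nearest-neighbor step function. The proof derives from the existence of a cost a reciprocity law between the faces of the Voronoi tessellation, and shows that the algorithm violates it.

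## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) represents a distribution of patterns by prototypes attached to the sites of a lattice. Each pattern attracts the nearest prototype and, more weakly, the prototypes at nearby sites. Without the lattice interaction the rule is a stochastic gradient descent on the mean quantization error. With it the prototypes tend to become topographically ordered, and the result is often described as a compromise between accuracy and continuity. One would like to know which quantity, if any, this compromise optimizes.

Erwin et al. (1992) showed that, already for uniform patterns on an interval, the average forces on the weights are in general not a gradient, even after multiplication by a scalar integrating factor. Much subsequent work obtained a cost function by changing the algorithm. Examples are the modified winner rule of Heskes (1999), its stochastic version (Graepel et al. 1997), and mixture models (Bishop et al. 1998; Gepperth and Pfülb 2020).

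The result of Erwin et al. concerns the path which the weights follow, and leaves open the status of the final map. A gradient multiplied by an invertible matrix usually fails their test, but has the same zeros as before. The weights might also be only some of the parameters of a larger model, whose variances, mixing proportions or other hidden variables are optimized along with them. In either case the original algorithm would still compute an optimum. The question remains even where the algorithm is known to converge, as it does for ordered one-dimensional maps under log-concavity assumptions (Benaïm et al. 1998; see Cottrell et al. 1998 for a survey).

We exclude both possibilities for costs which are averages over single patterns and which satisfy the weak well-posedness conditions given in the abstract. The loss may be discontinuous in the pattern, and no differentiability or convexity of the cost is assumed. The obstruction is local in the density. For Gaussian neighborhoods, on chains of at least four neurons in dimension one and on rectangular lattices of at least three neurons in higher dimensions, it is present near every nondegenerate stationary map, whether ordered or not.

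Section 2 describes the algorithm and its stationary states. In Sect. 3 we define cost functions, state the theorem and examine its hypotheses. Section 4 presents the reciprocity law and deduces the theorem from it, first in one dimension and then in higher dimensions. Section 5 discusses the result. The reciprocity law is proved in Appendices A and B.

## 2 The SOFM algorithm and its stationary states

Patterns $v$ are drawn from a compact convex set $X\subset\mathbb R^d$ with nonempty interior. Fix any integer $\ell\ge0$, and let $\mathcal B$ be the Banach space of restrictions to $X$ of functions on $\mathbb R^d$ with bounded continuous derivatives up to order $\ell$. A *density* is a strictly positive $P\in\mathcal B$. We do not normalize densities, since a constant factor affects neither stationary states nor minima. Large $\ell$ permits only very smooth perturbations of the density, and so strengthens the results.

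A *state* is a list $w=(w_1,\dots,w_N)$ of distinct points in the interior of $X$. The cell $\Omega_r$ consists of the patterns closer to $w_r$ than to any other weight. A pattern $v\in\Omega_r$ changes the state by $\epsilon f(v,w)$, where $f\in\mathbb R^{Nd}$ has the blocks

$$f_s(v,w)=h(r,s)(v-w_s).\tag{1}$$

The *neighborhood matrix* $h$ is always assumed symmetric, with $0\le h(r,s)\le1=h(s,s)$. It is *flat* if all its off-diagonal entries are equal, in which case it carries no lattice structure. Neurons $r\ne r'$ are *twins* if $h(r,s)=h(r',s)$ for all $s\notin\{r,r'\}$.

The average force is $V(w,P)=\int_X f(v,w)P(v)\,dv$, and $w$ is *stationary* if $V(w,P)=0$. With $p_r=\int_{\Omega_r}P\,dv$ and $M_r=\int_{\Omega_r}vP\,dv$, stationarity means

$$D_sw_s=\sum_r h(r,s)M_r,\qquad D_s=\sum_r h(r,s)p_r>0.\tag{2}$$

A pair $F=(r,r')$ is a *face* if the common boundary of the two cells has positive $(d-1)$-dimensional measure. Each face is counted once, with either orientation. Equivalently, the bisecting hyperplane $\Pi_F$ of $w_r$ and $w_{r'}$ meets an open ball in $X$ on which only $r$ and $r'$ win. Faces persist under small changes of $w$, and they form a connected graph on the neurons.

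Put $\delta_F(s)=h(r,s)-h(r',s)$. We attach two vectors in $\mathbb R^{Nd}$ to each $v\in\Pi_F$:

- $J_F(v)$ has the blocks $\delta_F(s)(v-w_s)$. It is the jump of $f$ across the face.
- $n_F(v)$ has the block $v-w_r$ at $r$, the block $w_{r'}-v$ at $r'$, and zeros elsewhere. It is the $w$-gradient of $\frac12(|v-w_{r'}|^2-|v-w_r|^2)$, and describes the motion of the face.

The usual formula for differentiating integrals over Voronoi cells (Fort and Pagès 1995) shows that $V$ is continuously differentiable, with Jacobian

$$A=\frac{\partial V}{\partial w}=-D+\sum_{F=(r,r')}\frac1{|w_r-w_{r'}|}\int_{\bar\Omega_r\cap\bar\Omega_{r'}}J_F(v)\,n_F(v)^{\mathsf T}P(v)\,d\sigma(v).\tag{3}$$

Here $D$ is the diagonal matrix with blocks $D_sI_d$, and $\sigma$ is surface measure (counting measure if $d=1$).

A stationary state is *nondegenerate* if $A$ is invertible. This can always be arranged by an arbitrarily small change of the density. Indeed, let $Q$ be a smooth function supported inside the cells, with the same $p_r$ and $M_r$ as $P$. For $P+t(P-Q)$ the state remains stationary, and the Jacobian is $-D+(1+t)(A+D)$. Its determinant is a nonzero polynomial in $t$.

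A *branch* is a continuous map $T$, defined on a nonempty open set $U$ of densities, such that $T(P)$ is a nondegenerate stationary state for each $P$. By the implicit function theorem, every nondegenerate stationary state lies on a branch, branches are continuously differentiable, and $T(P)$ is locally the only stationary state. The restriction of a branch to a nonempty open subset is again a branch.

**Lemma 1.** *If the columns of $h$ indexed by a set $S$ are linearly independent, then $P\mapsto(D_s,T_s(P))_{s\in S}$ is an open map on $U$.*

*Proof.* Fix $P\in U$, with state $w=T(P)$ and cell moments $(p,M)$. For $(p',M')$ near $(p,M)$, define $w'$ by (2). Choose in each cell of $w$ a small ball which stays in that cell for all nearby states. By adding to $P$ small smooth functions supported in these balls, we obtain a density $P'$ whose moments over the cells of $w'$ are exactly $(p',M')$. Then $w'$ is stationary for $P'$, so $T(P')=w'$. Moreover $P'\to P$ as $(p',M')\to(p,M)$. Finally, the linear map $(p,M)\mapsto(D_s,D_sw_s)_{s\in S}$ given by (2) is onto. ∎

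In particular, a nonzero polynomial in the variables $(1/D_s,w_s)_{s\in S}$ is nonzero on a dense open subset of $U$.

## 3 Non-existence of cost functions

The most familiar candidate for a cost is the distortion

$$\frac12\sum_{r,s}h(r,s)\int_{\Omega_r}|v-w_s|^2P(v)\,dv\tag{4}$$

of Luttrell (1989). Kohonen (1999) found numerically that its minima differ from the stationary states of (1), and Rynkiewicz (2006) explained the difference by computing its gradient. These results concern one function. To treat all candidates together, we make the following definition.

**Definition 1.** A *cost with $k$ hidden variables* is a function

$$E(\theta,P)=\int_X e(v,\theta)P(v)\,dv,\qquad\theta=(w,z)\in\Theta\subset\mathbb R^{Nd}\times\mathbb R^k,\tag{5}$$

where $e(\cdot,\theta)$ is integrable and $E(\cdot,P)$ is continuous for every density $P$. The cost *accounts for* a branch $T$ if, for each $P\in U$, some point $\theta(P)=(T(P),z(P))$ is a local minimum of $E(\cdot,P)$ on $\Theta$, and at least one of the following holds:

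- **(I)** $\Theta$ is locally compact, and for each $P\in U$ every local minimum of $E(\cdot,P)$ is isolated from the other local minima.
- **(II)** $z(P)$ is continuous in $P$, and for each $P\in U$ we have $E(\theta,P)>E(\theta(P),P)$ for all $\theta=(w,z)$ sufficiently near $\theta(P)$ with $w\neq T(P)$.

For $k=0$, condition (II) says only that $T(P)$ is a strict local minimum. The loss $e$ may be tailored to $h$, $U$ and $T$, but one loss must serve all $P\in U$.

The form (5) includes the distortion (4), the energy of Heskes, the elastic net (Durbin and Willshaw 1987), and penalized likelihoods of finite mixture models. A penalty is a term of $e$ independent of $v$. Assignment variables which are optimized separately for each pattern can be absorbed into $e$. If the weights are a continuous function of other parameters $z$, one takes for $\Theta$ the graph of that function.

**Theorem 1.** *Let $T$ be a branch, and assume one of the following:*

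*(a) $d=1$, $N\ge4$, $h(r,s)$ is $1$ for $|r-s|\le1$ and $0$ otherwise, and the weights $T_s(P)$ are monotone in $s$;*

*(b) $d=1$, $N\ge4$, $h$ is nonsingular, $h(r,s)<1$ for $r\ne s$, and there are no twins;*

*(c) $d\ge2$, $h$ is not flat, and any four or fewer columns of $h$ are linearly independent.*

*Then no cost with finitely many hidden variables accounts for $T$.*

A Gaussian function of Euclidean lattice distance gives a positive definite matrix, whatever its width. It therefore satisfies (b) on every chain with $N\ge4$, and (c) on every rectangular lattice with $N\ge3$. In (c) the dimension of the lattice need not equal $d$.

**Corollary 1.** *Let $d\ge2$, let $h$ be nonsingular, and let $T$ be a branch of linearly stable states. Some cost accounts for $T$ if and only if $h$ is flat.*

*Proof.* Only the converse remains. If all off-diagonal entries equal $c$, take

$$e=\tfrac{1-c}2\min_s|v-w_s|^2+\tfrac c2\sum_s|v-w_s|^2.$$

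Then $\nabla E=-V$, and the Hessian $-A$ is positive definite by stability. ∎

**Corollary 2.** *Under any of (a)–(c), let $E(w,P)$ be a cost without hidden variables. The densities $P$ for which $T(P)$ is not a strict local minimum of $E(\cdot,P)$ are dense in $U$.*

This follows by applying the theorem to open subsets of $U$.

The restrictions in Definition 1 exclude three constructions which use nothing specific to the algorithm.

1. A loss depending on two independent patterns can have the average $|V(w,P)|^2$, which is minimal at every stationary state (compare Casalaina-Martin et al. 2017).
2. If critical points were accepted in place of minima, $z\cdot V(w,P)$ would do, since it has a nondegenerate saddle at $(T(P),0)$.
3. If both (I) and (II) were dropped, one real variable could encode the entire density. Appendix C gives the construction.

In statistics, a functional which minimizes an expected loss is called *elicitable*. We borrow three ideas from that subject: the concavity of the minimal expected loss (Savage 1971), the matrix relation between the gradient of a loss and an estimating equation (Osband 1985), and the use of the symmetry of the Hessian to restrict that matrix (Fissler and Ziegel 2016). Hidden variables correspond to the *elicitation complexity* of Frongillo and Kash (2021). Within the class of functionals defined by estimating equations, the $n$th central moment requires $n$ variables (Jia 2026), and no finite number suffices for the mode (Dearborn and Frongillo 2020). In Theorem 1 the map is itself defined by $Nd$ estimating equations, and the hidden variables are not assumed to satisfy any. The obstruction comes from the moving discontinuities of (1).

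## 4 Reciprocity

Suppose that a little probability is carried across a face $G$ at the point $v'$. With all other assignments held fixed, this displaces the weights in the direction $D^{-1}J_G(v')$. A face $F$ then moves at the point $v$ by an amount proportional to

$$R_{FG}(v,v')=n_F(v)^{\mathsf T}D^{-1}J_G(v').\tag{6}$$

The *reciprocity equations* require this response to be symmetric up to one factor $\lambda_F$ for each face:

$$\lambda_G\,R_{FG}(v,v')=\lambda_F\,R_{GF}(v',v)\qquad\text{for all faces }F,G\text{ and all }v\in\Pi_F,\ v'\in\Pi_G.\tag{7}$$

The next result says that, if a cost exists, a face whose factor is forced to vanish cannot respond to the data.

**Proposition 1.** *Let the rows of $h$ be distinct, let $T$ be a branch on $U$, and let $F$ be a pair of neurons. Assume that for every $P\in U$:*

*(i) $F$ is a face of $T(P)$;*

*(ii) no weight of $T(P)$ lies on the bisector of any face;*

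*(iii) every solution of (7) at $(T(P),P)$ has $\lambda_F=0$.*

*If a cost accounts for $T$, then $\Pi_F$ is the same for all $P$ in some nonempty open subset of $U$.*

The proof occupies Appendices A and B. By Lemma 1 the conclusion is impossible when the two columns of $h$ belonging to $F$ are independent. To prove Theorem 1 it therefore suffices to find such an $F$ satisfying (i)–(iii) on some nonempty open subset of $U$. In all three cases of the theorem the rows of $h$ are distinct.

### 4.1 Reciprocity in one dimension

Shrink $U$ so that the order of the weights is constant, and number the neurons so that $w_1<\dots<w_N$. Write $x$ for the face $(x,x+1)$, which is located at $m_x=(w_x+w_{x+1})/2$. Conditions (i) and (ii) hold for $F=(1,2)$. Put $q_s=1/D_s$ and

$$K_{xy}=\sum_{s\in\{x,x+1\}}\delta_y(s)\,(m_y-w_s)\,q_s.\tag{8}$$

Then $R_{xy}=\frac12(w_{x+1}-w_x)K_{xy}$. After dividing each $\lambda_x$ by $w_{x+1}-w_x$, equations (7) read $\lambda_yK_{xy}=\lambda_xK_{yx}$. By induction,

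$$\lambda_y\prod_{x<y}K_{x,x+1}=\lambda_1\prod_{x<y}K_{x+1,x}.$$

Multiplying by $K_{1y}$ and using the equation for the faces $1$ and $y$ gives

$$\lambda_1\Delta_y=0,\qquad\Delta_y=K_{y1}\prod_{x<y}K_{x,x+1}-K_{1y}\prod_{x<y}K_{x+1,x}.\tag{9}$$

It remains to show that some $\Delta_y$ is a nonzero polynomial in variables to which Lemma 1 applies.

*Case (a).* Here $\delta_y(s)$ is $1$ for $s=y-1$, is $-1$ for $s=y+2$, and vanishes otherwise. Hence

$$\Delta_3=(m_3-w_2)(w_3-m_1)\,q_2q_3\,\big[(m_2-w_1)q_1-(w_4-m_2)q_4\big].\tag{10}$$

This is a nonzero polynomial in the variables of the first four neurons. The first four columns of $h$ are independent, because the leading $4\times4$ minor is $-1$.

*Case (b).* Since neurons $1$ and $2$ are not twins, $\delta_1(s)\ne0$ for some $s\ge3$. Since $N\ge4$, there is a face $y\ge3$ with $s\in\{y,y+1\}$.

Each of the two products in $\Delta_y$ contains, for every $x=1,\dots,y$, one factor with first index $x$, and this factor is linear in $q_x,q_{x+1}$. The monomial $(q_2q_3\cdots q_y)\,q_s$ can arise in only one way: the factor with first index $x<y$ supplies $q_{x+1}$, and the remaining factor supplies $q_s$. Its coefficient in the first product is

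$$\delta_1(s)(m_1-w_s)\prod_{x=2}^{y}\delta_x(x)(m_x-w_x).\tag{11}$$

This is nonzero, because $\delta_x(x)=1-h(x+1,x)>0$. The coefficient in the second product is a multiple of $m_y-w_2$, which comes from $K_{1y}$. None of the linear factors in (11) is proportional to $m_y-w_2$. The two coefficients therefore differ, and $\Delta_y$ is not the zero polynomial.

In both cases (iii) holds on a dense open subset of $U$, which proves parts (a) and (b). ∎

### 4.2 Reciprocity in higher dimensions

Assume (c). By Lemma 1 we may shrink $U$ so that every state $T(P)$ has the following properties:

1. No weight is equidistant from two others.
2. The difference vectors of two distinct pairs of weights are neither parallel nor orthogonal.
3. Any four or fewer of the vectors $(1,w_t,|w_t|^2)\in\mathbb R^{d+2}$ are linearly independent.

Indeed, each instance of these conditions involves at most four weights and fails only within the zero set of a nonzero polynomial. Property 3 does not depend on the choice of origin. Property 1 gives condition (ii).

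Take one of these states. If every face joined twins, the transpositions along the faces would preserve $h$. The graph of faces is connected, so these transpositions generate all permutations, and $h$ would be flat. Thus there are a face $F=(r,r')$ and a third neuron $s$ with $\delta_F(s)\ne0$. Shrink $U$ again so that $F$ remains a face.

For any $P\in U$, let $G=(s,s')$ be a face at the neuron $s$. We allow $s'\in\{r,r'\}$. With $B_t(v,v')=(v-w_t)\cdot(v'-w_t)$, equation (7) becomes

$$\lambda_G\left[\frac{\delta_G(r)}{D_r}B_r-\frac{\delta_G(r')}{D_{r'}}B_{r'}\right]=\lambda_F\left[\frac{\delta_F(s)}{D_s}B_s-\frac{\delta_F(s')}{D_{s'}}B_{s'}\right]\tag{12}$$

on $\Pi_F\times\Pi_G$.

We claim that the three or four functions $B_t$ which occur are linearly independent. By property 2 the bisectors intersect, and we put the origin in their intersection. A linear relation then takes the form

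$$\Big(\sum_t c_t\Big)v\cdot v'-(v+v')\cdot\sum_t c_tw_t+\sum_t c_t|w_t|^2=0\qquad(v\in\Pi_F,\ v'\in\Pi_G).$$

The terms of each degree vanish separately. The two subspaces span $\mathbb R^d$, and by property 2 the product $v\cdot v'$ does not vanish identically on them. Hence $\sum_tc_t(1,w_t,|w_t|^2)=0$, and property 3 gives $c_t=0$ for all $t$.

The function $B_s$ occurs only once in (12), so $\lambda_F\delta_F(s)=0$. This is condition (iii), and part (c) follows. ∎

## 5 Summary and discussion

Under the hypotheses of Theorem 1, the stationary maps of the SOFM algorithm are not the optima of any cost in the sense of Definition 1. The failure of the gradient property found by Erwin et al. (1992) therefore cannot be repaired by a matrix integrating factor which turns the forces into the gradient of such a cost, or by enlarging the model with finitely many parameters. For stable maps with nonsingular $h$ and $d\ge2$, a cost exists exactly when the neighborhood carries no topographic information.

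The reason can be read from (3) and (6). A face is moved only by the two weights adjacent to it, whereas a pattern crossing the face also changes the forces on other neurons. The influence of one face on another is then not returned. Under the winner rule of Heskes (1999), the winner minimizes $\sum_sh(r,s)|v-w_s|^2$. The motion of a face is then described by $J_F$ itself, and the response is symmetric. Our result shows that a modification of this kind must change the resulting maps as well as the dynamics.

Corollary 2 bears on the evaluation of trained maps. Suppose that maps are compared by the expected value of a score on a test pattern, and that this value is continuous in the weights. For a dense set of densities in $U$, there are then maps arbitrarily close to $T(P)$ which are not stationary and score at least as well.

The theorem concerns exact optimality on open sets of densities. It gives no lower bound on the error with which a cost can approximate the stationary maps, and it makes no statement about a fixed finite set of patterns. It also leaves some neighborhoods undecided. In particular, a chain of three neurons on an interval has only two faces, so that no cycle of the form (9) is available.

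## Appendix A: reduction to a convex cost

Suppose that a cost accounts for $T$. We replace it locally by a convex cost in new variables. Brackets denote the pairing of $\mathcal B^*$ with $\mathcal B$. Every element of $\mathcal B$ is a difference of densities, so by the uniform boundedness principle $E$ is jointly continuous in $(\theta,P)$.

**Lemma 2.** *There are an open ball $U'\subset U$ and a continuous map $\theta:U'\to\Theta$ such that the functionals $g(P)=E(\theta(P),\cdot)$ and the function $\varphi(P)=\langle g(P),P\rangle$ have the following properties:*

*(i) $\varphi(P)=\min_{P'\in U'}\langle g(P'),P\rangle$. The function $\varphi$ is concave and continuous, and its derivative in the direction $Q$ is $\langle g(P),Q\rangle$.*

*(ii) If $g(P)=g(P')$, then both $g$ and $T$ are constant on the segment from $P$ to $P'$.*

*Proof.* We first reduce (I) to (II). Under (I) every local minimum is strict. For each $P$, choose an open ball with rational center and radius which contains $\theta(P)$ and whose closure meets $\Theta$ in a compact set $K$. Take it so small that $\theta(P)$ is the only local minimum in $K$ and the only minimizer over $K$.

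By Baire's theorem one ball serves for a dense subset $U_0$ of some nonempty open set $U_1\subset U$. Shrinking $U_1$ around a point of $U_0$, we may assume that for all $P\in U_1$ the minimizers over $K$ lie in the open ball. They are then strict local minima. If some $P\in U_1$ had two of them, every nearby density would have two local minima in $K$, contrary to the density of $U_0$. So the minimizer is unique, and hence continuous in $P$. Its weight component equals $T(P)$ on $U_0$, and therefore on $U_1$. Thus (II) holds on $U_1$.

Now assume (II). The sets

$$\{P:\ E(\theta(P),P)\le E(\theta,P)\text{ for all }\theta\in\Theta\text{ with }|\theta-\theta(P)|<1/j\},\qquad j=1,2,\dots,$$

are relatively closed and cover the domain. One of them contains a ball $U'$, which we shrink until $\theta(U')$ has diameter less than $1/j$. This gives the formula for $\varphi$, and hence its concavity. The derivative is obtained from

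$$t\langle g(P+tQ),Q\rangle\le\varphi(P+tQ)-\varphi(P)\le t\langle g(P),Q\rangle .$$

Suppose $g(P)=g(P')$. The nonnegative convex function $\langle g(P),\cdot\rangle-\varphi$ vanishes at $P$ and $P'$, hence at every point $P_t$ of the segment. Its derivative vanishes there too, so $g(P_t)=g(P)$. Consequently $E(\theta(P_s),P_t)=E(\theta(P_t),P_t)$ for all $s,t$. By (II), $T(P_s)=T(P_t)$ for $s$ near $t$. So $T$ is constant on the segment. ∎

For $Q_1,\dots,Q_n\in\mathcal B$ and $x\in\mathbb R^n$ we write $x\cdot\mathbf Q=\sum_i x_iQ_i$.

**Lemma 3.** *There exist $Q_1,\dots,Q_\rho\in\mathcal B$ with $\rho\ge0$, a number $\eta>0$, an open ball $U''$ with center $P_1$, an open ball $\Lambda\subset\mathbb R^\rho$, functionals $g_a\in\mathcal B^*$ for $a\in\Lambda$, and a continuous map $W$ from $\Lambda$ to the states, such that:*

*(i) $P+x\cdot\mathbf Q\in U'$ for $P\in U''$ and $|x|\le\eta$.*

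*(ii) For $P\in U''$, the function $a\mapsto\langle g_a,P\rangle$ is convex and $\eta$-Lipschitz. Wherever it is differentiable,*

$$T\big(P-\nabla_a\langle g_a,P\rangle\cdot\mathbf Q\big)=W(a).\tag{13}$$

*(iii) $T(P)\in W(\Lambda)$ for all $P$ near $P_1$. This remains true if $\Lambda$ is shrunk about its center.*

*Proof.* Call $(P;Q_1,\dots,Q_n)$ *full* if the gradient image of the concave function $x\mapsto\varphi(P+x\cdot\mathbf Q)$, on its domain, has nonempty interior in $\mathbb R^n$. The case $n=0$ counts as full.

For a full system, the convex function $\sup_x[\varphi(P+x\cdot\mathbf Q)-a\cdot x]$ is finite on an open set of gradient values $a$, and so is differentiable at one of them. That value is the gradient at exactly one point $x_0$, since for any such point $-x_0$ is a subgradient at $a$.

It follows that $n\le Nd+k$. Otherwise the Borsuk–Ulam theorem would give two antipodal points of a small sphere about $x_0$ at which $\theta$, and hence $g$, takes the same value. By Lemma 2(ii) the gradient at these points would equal the gradient at $x_0$, which is impossible.

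Choose a full system with maximal $n=\rho$, and translate it so that $x_0=0$. Denote the base point by $P_1$ and the gradient there by $a_1$. Then $0$ is the only maximizer of $\varphi(P_1+x\cdot\mathbf Q)-a_1\cdot x$. We can therefore choose $\eta$, and balls $U''$ and $\Lambda$ about $P_1$ and $a_1$, such that (i) holds and all maximizers in

$$\psi(a,P)=\max_{|x|\le\eta}\big[\varphi(P+x\cdot\mathbf Q)-a\cdot x\big],\qquad a\in\Lambda,\ P\in U'',\tag{14}$$

satisfy $|x|<\eta$. The function $\psi$ is convex and $\eta$-Lipschitz in $a$, and concave in $P$.

We show that it is affine in $P$. If not, there are $a\in\Lambda$, points $P\pm Q_0\in U''$ and a number $b$ such that $\psi(a,P)>\psi(a,P\pm Q_0)\mp b$ for both signs. All maximizers of

$$\varphi(P+x\cdot\mathbf Q+tQ_0)-a\cdot x-bt\qquad(|x|\le\eta,\ |t|\le1)$$

then lie in the interior of this cylinder. The same holds for nearby $(a,b)$, so all these pairs are gradients. Thus $(P;Q_1,\dots,Q_\rho,Q_0)$ is full, contrary to maximality.

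Let $x$ be a maximizer in (14), and put $P'=P+x\cdot\mathbf Q$. Then $\langle g(P'),Q_i\rangle=a_i$. Lemma 2(i) gives $\psi(a,\cdot)\le\langle g(P'),\cdot\rangle$ on $U''$, with equality at $P$. Both sides are affine, so they coincide. Hence $g_a:=g(P')$ depends only on $a$, and by Lemma 2(ii) so does $W(a):=T(P')$.

The map $W$ is continuous because limits of maximizers are maximizers. Equation (13) holds because $-x$ is a subgradient of $\psi(\cdot,P)$ at $a$. Finally, for $P$ near $P_1$ the vector $a=(\langle g(P),Q_i\rangle)_i$ is near $a_1$, and $x=0$ is a maximizer in (14). This gives (iii). ∎

## Appendix B: proof of the reciprocity law

We prove Proposition 1 in the notation of Lemma 3. If $\rho=0$, then $T$ is constant near $P_1$ and there is nothing to show. Let $\rho\ge1$.

### B.1 Second derivatives

The convex cost need not be twice differentiable, so we use the following standard facts on functions of bounded variation (BV). The first is in Evans and Gariepy (1992, Sect. 6.3). The others are in Ambrosio et al. (2000, Sects. 3.7–3.10).

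- The gradient of a convex function is locally BV. Its derivative is a symmetric positive semidefinite matrix of measures.
- A BV function $u$ on $\Lambda$ has an approximate limit $\tilde u(a)$ outside a set of $\sigma$-finite $(\rho-1)$-dimensional Hausdorff measure. Its derivative is the sum of a jump part, carried by this set, and a *diffuse part* $\tilde Du$, which charges no set of that size.
- If $u=(u_1,\dots,u_n)$ is bounded and BV, and $\Phi$ is $C^1$ near the closure of its range, then $\Phi(u)$ is BV and $\tilde D\Phi(u)=\sum_j\partial_j\Phi(\tilde u)\,\tilde Du_j$.
- The restriction of $\tilde Du$ to $\{\tilde u=0\}$ is zero.

For $Q\in\mathcal B$ put $Y_Q(a)=\nabla_a\langle g_a,Q\rangle$. Every $Q$ is a multiple of a difference of two elements of $U''$. After shrinking $\Lambda$, every $Y_Q$ is therefore bounded and BV on $\Lambda$. By (13) and the chain rule, so is $W$. We take $\Lambda$ so small that $W$ stays in a small compact neighborhood of $W(a_1)$ within the set of states.

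Let $C(a)$ be the $Nd\times\rho$ matrix with columns $V(W(a),Q_i)$. By (13), for each $P\in U''$,

$$V\big(W(a),\,P-Y_P(a)\cdot\mathbf Q\big)=0\quad\text{for almost every }a.\tag{15}$$

The left side is linear in $P$. Hence for each $Q\in\mathcal B$,

$$V(W(a),Q)=C(a)\,Y_Q(a)\quad\text{for almost every }a.\tag{16}$$

For each open ball $O\subset X$ with rational center and radius, fix a countable dense set $\mathcal Q_O\subset C_c^\infty(O)$. Let $\mathcal Q$ consist of $P_1$ and all these functions. Let $\mu$ be a finite measure obtained as a sum, with positive weights, of $|\tilde DW|$ and the $|\tilde DY_Q|$, $Q\in\mathcal Q$. Write

$$\tilde DW=W'\mu,\qquad\tilde DY_Q=H_Q\,\mu.$$

For $\mu$-almost every $a$, the approximate limits of all these $Y_Q$ exist, and we use them as the values $Y_Q(a)$. They satisfy (16), and also (13) and (15) for $P=P_1$. Moreover, $\mu$-almost everywhere each $H_Q$ is symmetric and $H=H_{P_1}$ is positive semidefinite. The last two facts in the list give the following rule.

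**(D)** *Let $\Phi$ be a $C^1$ function of $W$ and finitely many $Y_Q$. At $\mu$-almost every $a$ where $\Phi$ vanishes, its derivative, computed by the chain rule from $W'$ and the $H_Q$, vanishes too.*

We shall apply (D) to countably many functions only, namely (15) for $P=P_1$ and the minors introduced below. Fix a point $a$ outside all the exceptional sets. Put $w=W(a)$ and $P_a=P_1-Y_{P_1}(a)\cdot\mathbf Q$, so that $P_a\in U$ and $T(P_a)=w$. With $A$ evaluated at $(w,P_a)$, differentiation of (15) gives

$$AW'=CH.\tag{17}$$

Define the $Nd\times Nd$ matrix $\Gamma=W'C^{\mathsf T}$.

### B.2 The singularities at a face

**Lemma 4.** *For every face $G$ of $w$ there is a number $\lambda_G$ such that $\Gamma^{\mathsf T}n_G(v)=\lambda_GJ_G(v)$ for all $v\in\Pi_G$.*

*Proof.* **Step 1: a family of distributions.** Let $G=(r,r')$. Choose a rational ball $O$ which meets $\Pi_G$ and on which only $r$ and $r'$ win. Take orthonormal coordinates $v=(t,\xi)$ with the $t$-axis along $W_r(a_1)-W_{r'}(a_1)$. For $d=1$ there is no $\xi$. For all states near $W(a_1)$,

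$$\tfrac12\big(|v-w_{r'}|^2-|v-w_r|^2\big)=c(w)\,\big(t-m(w,\xi)\big),$$

where $c>0$, and $m$ is smooth in $w$ and affine in $\xi$. On the bisector, $n_G=-c\,\nabla_wm$.

Let $\kappa=(t-m(w,\xi))_+$. Denote by $S_\beta(w)$ the countable family of distributions on $O$ which consists of the functions $1,v_1,\dots,v_d$ and of all

$$\xi^\nu\,\partial_t^{\,j}\kappa,\qquad j\ge0,\quad\nu\text{ a multi-index}.$$

We call $j$ the *level*, and give the affine functions level $-1$. Levels $0$, $1$ and $2$ are kinks, jumps and delta functions along the bisector. The family has three properties.

First, it is linearly independent, because the bisector meets $O$. In a linear relation the affine part vanishes by restriction to $t<m$, and the terms of levels $0$ and $1$ vanish by restriction to $t>m$. The remaining terms are distinct normal derivatives of a delta function, with polynomial coefficients.

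Second, $\langle S_\beta(w),Q\rangle$ is smooth in $w$ for each test function $Q$. The derivative of $\xi^\nu\partial_t^j\kappa$ in a direction $\dot w$ is

$$-(\nabla_wm\cdot\dot w)\,\xi^\nu\,\partial_t^{\,j+1}\kappa,\tag{18}$$

which is a combination of members of level $j+1$.

Third, on $O$ each scalar component $f_\alpha(\cdot,w)$ of (1) is a combination of members of level at most $1$. Its coefficient of $\partial_t\kappa$ is the polynomial $J_{G,\alpha}(m(w,\xi),\xi)$.

**Step 2: differentiating linear relations.** Consider the following real functions on $\mathcal Q_O$:

$$\Phi_i(Q)=(Y_Q(a))_i\quad(i=1,\dots,\rho),\qquad\Phi_\beta(Q)=\langle S_\beta(W(a)),Q\rangle.$$

The $\Phi_\beta$ are linearly independent, since $\mathcal Q_O$ is dense. For $\sigma\in\mathbb R^\rho$, put $\partial_\sigma\Phi_i(Q)=(H_Q\sigma)_i$, and let $\partial_\sigma\Phi_\beta$ be given by the derivative of $S_\beta$ in the direction $W'\sigma$. We claim that for any finite subfamily $\mathcal F$ of these functions,

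$$\sum_{\Phi\in\mathcal F}c_\Phi\Phi=0\quad\Longrightarrow\quad\sum_{\Phi\in\mathcal F}c_\Phi\,\partial_\sigma\Phi\in\operatorname{span}\mathcal F.\tag{19}$$

Choose a basis $\Phi^1,\dots,\Phi^n$ of the span from $\mathcal F$, and test functions $Q^1,\dots,Q^n\in\mathcal Q_O$ with $\det(\Phi^i(Q^l))\ne0$. Let $L_1,\dots,L_n$ be the basis of the span dual to these test functions. It suffices to treat a relation $\Phi=\sum_ic_i\Phi^i$ with $\Phi\in\mathcal F$, since these generate all relations.

For any $Q\in\mathcal Q_O$, the minor with rows $\Phi^1,\dots,\Phi^n,\Phi$ and columns $Q^1,\dots,Q^n,Q$ vanishes at $a$. By (D) its derivative vanishes. The matrix has corank one, with left null vector $(-c_1,\dots,-c_n,1)$ and right null vector $(-L_1(Q),\dots,-L_n(Q),1)$. Jacobi's formula therefore shows that $\Psi=\partial_\sigma\Phi-\sum_ic_i\partial_\sigma\Phi^i$ satisfies

$$\Psi(Q)=\sum_l\Psi(Q^l)\,L_l(Q).$$

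This proves (19).

**Step 3: the highest level.** For $\tau\in\mathbb R^\rho$ write $\Phi_\tau=\sum_i\tau_i\Phi_i$. Let $Z$ be the space of those $\tau$ for which $\Phi_\tau$ is a finite combination $\sum_\beta c_\beta(\tau)\Phi_\beta$. Since $Z$ has finite dimension, only a finite set $I$ of indices $\beta$ occurs in these combinations. By (16), the row $\tau_\alpha$ of $C$ satisfies $\Phi_{\tau_\alpha}=f_\alpha(\cdot,w)$ on $O$, so $\tau_\alpha\in Z$.

Let $j$ be the highest level occurring in $I$. The rows of $h$ are distinct and no weight lies on $\Pi_G$, so $J_G$ does not vanish on $\Pi_G$, and $j\ge1$.

Take $\tau,\sigma\in Z$. Apply (19), with $\mathcal F$ consisting of the $\Phi_i$ and the $\Phi_\beta$, $\beta\in I$, to the relation for $\tau$ in the direction $\sigma$ and to the relation for $\sigma$ in the direction $\tau$. On subtraction the terms $\tau^{\mathsf T}H_Q\sigma$ and $\sigma^{\mathsf T}H_Q\tau$ cancel. We obtain

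$$\sum_{\beta\in I}\big[c_\beta(\tau)\,\partial_\sigma\Phi_\beta-c_\beta(\sigma)\,\partial_\tau\Phi_\beta\big]=\Phi_\omega+\sum_{\beta\in I}c'_\beta\Phi_\beta\tag{20}$$

for some $\omega\in\mathbb R^\rho$ and some numbers $c'_\beta$. By (18) the left side is a finite combination of the $\Phi_\beta$. Hence $\omega\in Z$, and the right side has level at most $j$. The terms of level $j+1$ on the left must therefore cancel. If $b_\tau(\xi)$ denotes the polynomial coefficient of $\partial_t^j\kappa$ in $\Phi_\tau$, this says

$$b_\tau(\xi)\;n_G(v)^{\mathsf T}W'\sigma=b_\sigma(\xi)\;n_G(v)^{\mathsf T}W'\tau,\qquad v=(m(w,\xi),\xi),\tag{21}$$

as an identity of polynomials in $\xi$. Note that $n_G^{\mathsf T}W'\tau_\alpha=(\Gamma^{\mathsf T}n_G)_\alpha$.

If $j\ge2$, choose $\tau$ with $b_\tau\neq0$ and take $\sigma=\tau_\alpha$, for which $b_\sigma=0$. Then (21) gives $\Gamma^{\mathsf T}n_G=0$ on $\Pi_G$, and the lemma holds with $\lambda_G=0$.

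If $j=1$, take for $\tau$ and $\sigma$ any two rows of $C$. Then (21) says that $\Gamma^{\mathsf T}n_G(v)=\lambda(v)J_G(v)$ for some scalar $\lambda(v)$. For distinct $v,v'\in\Pi_G$, the vectors $J_G(v)$ and $J_G(v')$ are independent, as one sees from a block $s$ with $\delta_G(s)\ne0$, using $w_s\notin\Pi_G$. Both $n_G$ and $J_G$ are affine, so evaluation at the midpoint of $v$ and $v'$ gives $\lambda(v)=\lambda(v')$. ∎

### B.3 Proof of Proposition 1

By (17), the matrix $A\Gamma=CHC^{\mathsf T}$ is symmetric. By (3) and Lemma 4,

$$A\Gamma=-D\Gamma+\sum_{G=(r,r')}\frac{\lambda_G}{|w_r-w_{r'}|}\int_{\bar\Omega_r\cap\bar\Omega_{r'}}J_GJ_G^{\mathsf T}P_a\,d\sigma .$$

The sum is symmetric. Hence $D\Gamma$ is symmetric, and so is $\Gamma D^{-1}=D^{-1}(D\Gamma)D^{-1}$. For any faces $G,G'$ and any $v\in\Pi_G$, $v'\in\Pi_{G'}$, Lemma 4 gives

$$n_G(v)^{\mathsf T}\,\Gamma D^{-1}\,n_{G'}(v')=\lambda_G\,R_{G'G}(v',v).$$

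The left side is unchanged when $(G,v)$ and $(G',v')$ are exchanged. So the numbers $\lambda_G$ solve (7) at $(T(P_a),P_a)$, and hypothesis (iii) gives $\lambda_F=0$.

Let $v\in\Pi_F$, $n=n_F(v)$ and $\zeta=C^{\mathsf T}A^{-\mathsf T}n$. From $n^{\mathsf T}\Gamma=0$ and $\Gamma=A^{-1}CHC^{\mathsf T}$ we obtain $\zeta^{\mathsf T}H\zeta=0$. Since $H$ is positive semidefinite, $H\zeta=0$. By (17),

$$n_F(v)^{\mathsf T}W'=\zeta^{\mathsf T}H=0.\tag{22}$$

This holds for $\mu$-almost every $a$. Write $\Pi_F$ as $t=m(w,\xi)$, as in Lemma 4. By (22), for each fixed $\xi$ the BV function $a\mapsto m(W(a),\xi)$ has no diffuse derivative. It has no jump part either, because it is continuous. It is therefore constant on $\Lambda$. By Lemma 3(iii), $\Pi_F$ is the same for all $P$ near $P_1$. ∎

## Appendix C: a hidden variable which encodes the density

Frongillo and Kash (2021) observe that, without restrictions, one real variable can encode any functional. The following version shows that continuity of the loss alone does not prevent this.

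Let $\mathcal K$ be a set of normalized densities which is compact in the supremum norm, and let $T:\mathcal K\to\mathbb R^{Nd}$ be any continuous map. For $\ell\ge1$, the closure of the normalized densities in a small ball of $\mathcal B$ is such a set. Choose a dense sequence $(\chi_j)$ in the unit ball of $C(X)$ and a continuous surjection $b:[0,1]\to[-1,1]^{\mathbb N}$. Put

$$e_0(v,z)=-\sum_j2^{-j}b_j(z)\chi_j(v).$$

A minimizer $z$ of $\int e_0P\,dv$ satisfies $b_j(z)=\operatorname{sign}\int\chi_jP\,dv$ whenever this integral is nonzero. Two different normalized densities give opposite signs for some $j$, so they have no minimizer in common.

The set $\mathcal G$ of pairs $(T(P),z)$, with $P\in\mathcal K$ and $z$ a minimizer for $P$, is compact. For the continuous loss

$$e(v,w,z)=e_0(v,z)+\operatorname{dist}\big((w,z),\mathcal G\big)$$

and every $P\in\mathcal K$, global minimizers exist and all have $w=T(P)$. Some condition such as (I) or (II) is therefore needed for the existence of a cost to say anything about $T$.
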